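# Optimal Label Acquisition for Treatment Effect Estimation: A Matched Covering Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcomes are costly to measure, only part of an observational pool can be labeled. Wen et al. (2025a) bound the resulting treatment effect error by four covering radii and two terms that no acquisition can reduce. We replace this bound by a two-sided characterization. The governing quantity is the *matched covering cost*, which records how many disjoint, well-matched treated–control pairs are labeled near each target point. For every pool, budget and noise level, its minimum equals the minimax risk over all adaptive, randomized strategies, up to a factor depending only on the doubling dimension in which the *effect* varies. No overlap is assumed, and the baseline outcome may be much rougher than the effect. A one-round, polynomial-time algorithm approximates the minimum within a universal constant without exceeding the budget. For random pools we obtain the minimax rate jointly in pool size, budget and noise level, with no logarithmic loss.

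## 1. Introduction

Many studies record covariates and treatments for a large cohort but can measure only a few outcomes. Given a pool $\mathcal D$ of $n$ units and a budget $B$, the task is

$$\min_{S\subset\mathcal D}\ \epsilon_{\rm PEHE}(\hat\tau_S)\quad\text{s.t.}\quad |S|\le B, \tag{1}$$

where $\hat\tau_S$ estimates the treatment effect from the labeled set $S$, and $\epsilon_{\rm PEHE}$ is its mean squared error.

Existing acquisition rules use core-sets (Qin et al., 2021), posterior uncertainty (Jesson et al., 2021) or paired queries (Wen et al., 2025b). The closest guarantee to ours is Theorem 3.4 of Wen et al. (2025a). Let $\delta_{(t,t')}$ be the radius at which the labeled units of group $t$ cover group $t'$. Under Lipschitz conditions and zero training loss, they bound the error on the pool, with probability $1-\gamma$, by

$$\sum_{t\in\{0,1\}}\kappa_t\big(\delta_{(t,t)}+\delta_{(t,1-t)}\big)+2\kappa_{\mathcal H}+\sqrt{L_l^2\log(1/\gamma)/(2n)}. \tag{2}$$

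Here $\kappa_t$ and $L_l$ are constants, and $\kappa_{\mathcal H}$ measures the discrepancy between the groups. This bound does not account for label noise and has no matching lower bound. With noisy labels, its exact minimizer can be worse than the best selection by a factor of order $B$ (Section 5.1).

**Contribution.**

1. We characterize the minimax value of (1) on every pool (Theorem 3.3). The lower bound holds against strategies that adapt to the observed labels, and both bounds use the same budget.
2. We give a one-round, polynomial-time algorithm that attains this characterization (Theorem 4.1).
3. We derive sharp rates for random pools (Corollary 5.1). With a rough baseline, a vanishing fraction of the labels achieves the full-data rate.

The lower bound is the main difficulty. Where the effect is hard to estimate depends on where the strategy queries, and an adaptive strategy reacts to the outcomes placed there. We resolve this with a fixed-point argument, and then round the strategy's query frequencies to a single labeled set.

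## 2. Preliminaries

**Treatment effect estimation.** The pool $\mathcal D=\{(x_u,t_u)\}_{u=1}^n\subset\mathcal X\times\{0,1\}$ is arbitrary, with both groups nonempty. Labeling unit $u$ reveals $Y_u=\mu_{t_u}(x_u)+\xi_u$. Under consistency and ignorability, $\tau=\mu_1-\mu_0$ is the conditional treatment effect. For a target distribution $\nu$, the precision in estimation of heterogeneous effects (PEHE) is

$$\epsilon_{\rm PEHE}(\hat\tau)=\int(\hat\tau-\tau)^2\,d\nu .$$

The uniform distribution on the pool gives the quantity bounded in (2). The covariate distribution gives the population risk.

**Assumption 2.1 (Lipschitz outcomes).** There are pseudometrics $d_\tau\le d_\mu$ on $\mathcal X$ such that $\mu_0$ is 1-Lipschitz for $d_\mu$ and $\tau$ is 1-Lipschitz for $d_\tau$. We write $\mathcal F$ for the class of all such $(\mu_0,\mu_1)$.

Lipschitz constants and Hölder exponents are absorbed into the pseudometrics. We take $(\mathcal X,d_\tau)$ to be bounded, with $\nu$ Borel, and to have finite *doubling dimension* $m$. This is the least integer such that every subset can be covered by $2^m$ sets of at most half its diameter. The dimension of $d_\mu$ is unrestricted.

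**Assumption 2.2 (Noise).** The $\xi_u$ are independent $N(0,\sigma^2)$, with $\sigma\ge0$.

**Active learning.** A *strategy* knows $\mathcal D,\nu,d_\mu,d_\tau$ and $\sigma$. It labels at most $B$ distinct units, where $2\le B\le n$, and outputs $\hat\tau$. Each choice may depend on earlier labels and on internal randomness. The minimax risk is

$$R(B)=\inf_{\text{strategies}}\ \sup_{\mathcal F}\ \mathbb E\,\epsilon_{\rm PEHE}(\hat\tau).$$

**Related work.** Appendix B discusses further results and the origins of our tools.

## 3. Bounds: A Matched Covering Perspective

A *pair* $e=(i,j)$ consists of a control unit $i$ and a treated unit $j$. Its length and its distance from a point $x$ are

$$\ell_e=d_\mu(x_i,x_j),\qquad D(x,e)=d_\tau(x,x_j)+\ell_e .$$

**Definition 3.1.** The *matched covering radius* $\delta_k(x;S)$ is the least $\delta$ such that $S$ contains $k$ disjoint pairs with $D(x,e)\le\delta$. It is infinite if there is no such $\delta$. Put

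$$\phi_S(x)^2=\min_{k\ge1}\Big\{\delta_k(x;S)^2+\frac{2\sigma^2}{k}\Big\},\qquad \Phi(S)=\int\phi_S^2\,d\nu,\qquad V(B)=\min_{|S|\le B}\Phi(S).$$

We call $\Phi(S)$ the *matched covering cost*.

When $S$ meets both groups, $\phi_S$ is 1-Lipschitz for $d_\tau$ and can be evaluated by bipartite matching. Let $\hat\tau_S(x)$ be the average of $Y_j-Y_i$ over $k$ pairs attaining $\phi_S(x)$, with ties broken in a fixed order.

**Theorem 3.2.** *Let $S$ be a fixed set meeting both groups. Then $\mathbb E\,\epsilon_{\rm PEHE}(\hat\tau_S)\le\Phi(S)$, and with probability at least $1-\gamma$,*

$$\epsilon_{\rm PEHE}(\hat\tau_S)\le\big(3+4\log(1/\gamma)\big)\,\Phi(S).$$

*For $A>0$, every fitted model $(f_0,f_1)\in A\mathcal F$ with zero training loss on $S$ satisfies*

$$\sqrt{\epsilon_{\rm PEHE}(f_1-f_0)}\le\sqrt{\epsilon_{\rm PEHE}(\hat\tau_S)}+A\sqrt{\Phi(S)}.$$

Our main result is the converse.

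**Theorem 3.3.** *There is a universal $c>0$ such that, for every pool, target distribution, noise level and budget,*

$$\frac{c}{(1+m)^2}\,V(B)\ \le\ R(B)\ \le\ V(B).$$

*If $\sigma=0$, the minimax risk over deterministic adaptive strategies is exactly $V(B)$.*

The proofs are in Appendices A.1 and A.2. Taking $S$ itself as the pool, with $\nu$ unchanged and $B=|S|$, shows that Theorem 3.2 is sharp for each labeled set.

**Corollary 3.4.** *Every estimator based on the labels of a fixed set $S$ has worst-case risk at least $c\,\Phi(S)/(1+m)^2$.*

**Comparison with (2).** Wen et al. (2025a) assume $\lambda_t$-Lipschitz outcome densities and a bounded, $\lambda_l$-Lipschitz squared loss. For outcomes in an interval of length $W$, integrating the density shows that $\mu_t$ is $\lambda_tW^2/4$-Lipschitz. Subtracting the losses at the two endpoints shows that the fitted $f_t$ is $\lambda_l/W$-Lipschitz. Their proof sets the conditional expected loss at labeled points to zero, which is the case $\sigma=0$.

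Let $\Lambda$ be the largest of these constants and take $d_\mu=d_\tau=2\Lambda\|\cdot\|$. If $a_t(x)$ is the norm distance from $x$ to the nearest labeled unit of group $t$, then $\delta_1\le4\Lambda(a_0+a_1)$. On the pool, Theorem 3.2 gives the deterministic bound

$$\epsilon_{\rm PEHE}(f_1-f_0)\le\frac{64\Lambda^2}{n}\sum_u\big(a_0(x_u)+a_1(x_u)\big)^2\le64\Lambda^2\Big(\sum_{t,t'}\delta_{(t,t')}\Big)^2 .$$

In that setting, both additive terms of (2) disappear and the radii enter quadratically.

## 4. Methodologies

In this section $\nu$ has finite support. We minimize $\Phi$ by solving a linear program and rounding its solution. The same rounding step is used to prove Theorem 3.3.

### 4.1 Fractional Matched Covering

Scan all pairs in order of increasing length, and keep a pair if both its units are still free. Call the resulting matching $M$. For a unit $u$ in a pair $e\in M$, put $\ell_u=\ell_e$ and $D(x,u)=D(x,e)$. Both are infinite for unmatched units. The greedy rule and the triangle inequality give, for every pair $e=(i,j)$ and $u\in\{i,j\}$,

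$$\min(\ell_i,\ell_j)\le\ell_e,\qquad d_\tau(x,x_u)\le D(x,e)\le d_\tau(x,x_u)+2\ell_e. \tag{3}$$

A *fractional design* is a point of

$$\mathcal P=\Big\{w\in[0,1]^n:\ \sum_uw_u\le B,\ \ \sum_{u:\,t_u=t}w_u\ge1\text{ for }t=0,1\Big\}.$$

Its local count and local matched count are

$$N_w(x,s)=\sum_{u:\,d_\tau(x,x_u)\le s}w_u,\qquad \widetilde N_w(x,s)=\sum_{u:\,D(x,u)\le s}w_u .$$

By (3), $\widetilde N_w\le N_w$.

Let $\mathcal R_x$ be the set of values $D(x,e)$ over all pairs. The variables of the program are $w\in\mathcal P$ and, for each $x\in\operatorname{supp}\nu$, a probability vector $z_x$ on $(k,\delta)\in\{1,\dots,n\}\times\mathcal R_x$. With $L_x=\mathbb E_{z_x}[\delta^2+2\sigma^2/k]$, the program is

$$\min\sum_x\nu(x)L_x\quad\text{s.t.}\quad \mathbb E_{z_x}\big[k\mathbf 1\{\delta\le s\}\big]\le\min\big\{\tfrac12N_w(x,s),\ \widetilde N_w(x,3s)\big\}\quad\forall x,\ s\in\mathcal R_x. \tag{4}$$

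### 4.2 Rounding within the Budget

**Algorithm 1 (Matched Covering).**

1. Solve (4) and set $r(x)=6\sqrt{L_x}$.
2. Scan $\operatorname{supp}\nu$ in order of increasing $r$. If an existing center is within $d_\tau$-distance $2r(x)$ of $x$, assign $x$ to it. Otherwise make $x$ a center, assigned to itself.
3. For each center $v$, let $\nu_v$ be its assigned mass and $v'$ its nearest other center. Put $s_v=d_\tau(v,v')/2$, or $s_v=\infty$ if $v$ is the only center. Set
$$b_v=\tfrac12\sum_{u:\,d_\tau(v,x_u)<s_v}w_u,\quad k_v=\max(1,\lfloor b_v\rfloor),\quad p_v=(1-b_v)_+,\quad \eta=\sum_vk_v-\lfloor B/2\rfloor .$$
4. If $\eta\ge1$, two-color the forest with edges $\{v,v'\}$. In the color class with larger $\sum p_v$, close the $\eta$ centers with smallest $\nu_vs_v^2$.
5. For each open center $v$, label $k_v$ pairs $e\in M$ with $D(v,e)\le r(v)$, or all such pairs if there are fewer.

Ties between distances are broken by a fixed order on pairs of centers. This makes the graph in step 4 a forest.

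**Theorem 4.1.** *Algorithm 1 runs in polynomial time and returns $S$ with $|S|\le B$ and $\Phi(S)\le C\,V(B)$, for a universal $C$. Hence the risk of $\hat\tau_S$ is $O((1+m)^2)\,R(B)$.*

The proof is in Appendix A.5. When $m$ is bounded, sequential querying, randomization and unpaired queries can therefore improve the worst-case risk by at most a constant factor.

## 5. Examples

### 5.1 Fixed Pools

**Minimizing the four radii can lose a factor of order $B$.** Take $K\ge2$ locations at mutual distance 1, with $d_\mu=d_\tau$, $\sigma=1$ and $B=2K$. Put $K^2$ disjoint pairs at the first location and one pair at each of the others. Let $\nu$ be uniform on the pool.

The four radii vanish exactly when one pair is labeled at every location. Consider the two models with $\mu_0=0$ and $\tau=\pm\frac12\mathbf 1\{\text{first location}\}$. They differ in the mean of one label, by one standard deviation, so every estimator has worst-case risk $\Omega(1)$. Labeling $K$ pairs at the first location instead gives $\Phi\le3/K$.

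**The dimension factor in Theorem 3.3 is needed.** Put one pair at each vertex of a 3-regular expander on $N$ vertices. Use the graph metric, uniform $\nu$, $\sigma=0$ and $B=2$. Counting vertices in balls gives $V(2)=\Omega(\log^2N)$. A strategy can label the pair at a random vertex and output its difference everywhere. By the spectral gap, its risk is $2\operatorname{Var}_\nu\tau=O(1)$. Since $m\le\lceil\log_2N\rceil$, the order $(1+m)^2$ cannot be reduced.

### 5.2 Random Pools

Let $\mathcal X=[0,1]^p$, $1\le p'\le p$ and $0<\alpha\le\beta\le1$. Take

$$d_\mu(x,x')=\|x-x'\|_\infty^\alpha,\qquad d_\tau(x,x')=\max_{l\le p'}|x_l-x'_l|^\beta,\qquad a=p'/\beta,\qquad b=p/\alpha .$$

Let the $(x_u,t_u)$ be i.i.d., with joint density between two positive constants, and let $\nu$ be the law of $x_u$.

**Corollary 5.1.** *Fix $\gamma\in(0,1)$. For all large $n$, each $2\le B\le n$ and each $\sigma\in[0,1]$, with probability at least $1-\gamma$ over the pool,*

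$$R(B)\asymp B^{-2/a}+\Big(\frac{\sigma^2}{B}\Big)^{2/(2+a)}+n^{-4/(a+b)}+\Big(\frac{\sigma^2}{n^2}\Big)^{2/(2+a+b)} .$$

*The constants do not depend on $n$, $B$ or $\sigma$.*

The proof is in Appendix A.6. For $B=n$ and $p'=p$, these are the squares of the rates that Gao and Han (2020) obtained, up to logarithms, for $L_1$ error.

If $\sigma=1$ and $b>2+a$, a budget of order $n^{2(2+a)/(2+a+b)}=o(n)$ already attains the full-data rate. Up to that budget the rate is $B^{-2/(2+a)}$, as if the baseline were known. Labeling $B$ random units amounts to having a pool of size $B$, which gives only $B^{-4/(2+a+b)}$.

## 6. Conclusion

For effects of bounded doubling dimension, the matched covering cost determines, up to a constant, the accuracy attainable with $B$ labels on any pool. One efficiently chosen batch of pairs attains that accuracy.

## Limitation

The algorithm needs the pseudometrics and the noise level. Its proved constant is large, and we report no experiments. The optimality results assume that acquisition starts with no labels, and they do not exploit smoothness beyond Lipschitz. Risk is conditional on the pool, so our lower bound does not exclude faster unconditional rates under a known or smooth propensity score.

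## A. Theory

Norms of functions are in $L_2(\nu)$. Distances and Lipschitz conditions refer to $d_\tau$ unless stated otherwise.

### A.1 Proof of Theorem 3.2

Every pair $e=(i,j)$ satisfies

$$|\mu_1(x_j)-\mu_0(x_i)-\tau(x)|\le|\tau(x_j)-\tau(x)|+|\mu_0(x_j)-\mu_0(x_i)|\le D(x,e). \tag{5}$$

Let $k(x)$ attain $\phi_S(x)$, and write $\delta(x)=\delta_{k(x)}(x;S)$. By (5), the bias of $\hat\tau_S(x)$ is at most $\delta(x)$ in absolute value. The pairs are disjoint, so its noise $\zeta(x)$ is centered Gaussian with variance $v(x)=2\sigma^2/k(x)$. Integrating gives the bound in expectation. It also gives the tail bound when $\sigma=0$.

For $\sigma>0$, put $\bar v=\int v\,d\nu$. We have $\mathbb E e^{\zeta(x)^2/(4v(x))}=\sqrt2$. Jensen's inequality for the measure $v\,d\nu/\bar v$ gives $\mathbb E e^{\|\zeta\|^2/(4\bar v)}\le\sqrt2$. Hence $\|\zeta\|^2\le\Gamma\bar v$ with probability at least $1-\gamma$, where $\Gamma=4\log(\sqrt2/\gamma)$. On this event, Cauchy–Schwarz gives

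$$\|\hat\tau_S-\tau\|^2\le\big(\|\delta\|+\sqrt{\Gamma\bar v}\big)^2\le(1+\Gamma)\Phi(S)\le\big(3+4\log(1/\gamma)\big)\Phi(S).$$

Finally, zero training loss means $Y_j-Y_i=f_1(x_j)-f_0(x_i)$. Applying (5) to $(f_0,f_1)/A$ gives $|\hat\tau_S-(f_1-f_0)|\le A\delta$. The triangle inequality proves the last claim. ∎

### A.2 Proof of Theorem 3.3

We use two lemmas, both for finite $\mathcal X$. Let $\Delta$ be the diameter of $\mathcal X$. For $w\in\mathcal P$, define

$$q_{w,a}(x)=\min\big(\Delta,\ \inf\{s\ge0:N_w(x,s)\ge a\}\big),\qquad h_w(x)=\int_2^3q_{w,a}(x)\,da .$$

Call $s\ge0$ *admissible* for $w$ at $x$ if

- (A1) $N_w(x,s)\ge3/2$;
- (A2) $s^2\widetilde N_w(x,s)\ge\sigma^2$;
- (A3) $D(x,e)\le s$ for some $e\in M$.

Each condition is preserved when $s$ increases.

**Lemma A.1 (Rounding).** *Let $w\in\mathcal P$, and let $r(x)$ be admissible at each $x\in\operatorname{supp}\nu$. Steps 2–5 of Algorithm 1 return $S$ with $|S|\le B$ and*

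$$\Phi(S)\le825\int r^2\,d\nu+400\int h_w(x)^2\big(2-N_w(x,h_w(x)/8)\big)_+\,d\nu(x).$$

**Lemma A.2 (Hard prior).** *Let $\rho_1,\rho_2:\mathcal X\to(0,\infty)$ be 1-Lipschitz. There is a prior on $\mathcal F$ with the following property. For any strategy, let $\bar w_u$ be the probability that $u$ is labeled, and let $\mathcal E(x)=\mathbb E(\hat\tau(x)-\tau(x))^2$, both under this prior. Then for every $x$ and $s\in\{\rho_1(x),\rho_2(x)\}$,*

$$\mathcal E(x)\ge c_m\,s^2\max\big\{0,\ 2-N_{\bar w}(x,s),\ 2-s^2\widetilde N_{\bar w}(x,s)/\sigma^2\big\},$$

*where $c_m=\frac16\big(3600(1+m)\big)^{-2}$. If $\sigma=0$, the quotient is read as $0$ when its numerator vanishes and as $\infty$ otherwise.*

*Proof of Theorem 3.3.* The upper bound follows from Theorem 3.2. We prove the lower bound in four steps and then treat the exact case.

**Step 1: reduction to a finite space.** A bounded doubling space has a finite $\varepsilon$-net. Let $\nu'$ be the image of $\nu$ under a nearest-point map to this net. Since each finite $\phi_S$ is 1-Lipschitz, replacing $\nu$ by $\nu'$ changes $\sqrt{V(B)}$ by at most $\varepsilon$. Averaging an estimator over each cell of the map, with respect to $\nu$, gives $\sqrt{R_{\nu'}(B)}\le\sqrt{R_\nu(B)}+\varepsilon$. So it suffices to treat finitely supported $\nu$.

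Now restrict $\mathcal X$ to $\operatorname{supp}\nu$ and the pool covariates. This does not increase $m$. It does not change the risk either, because $\mu_0$ and $\tau$ extend separately to the original space by McShane's formula $x\mapsto\min_z\{f(z)+d(x,z)\}$.

Fix a strategy with worst-case risk $R<\infty$. Under every model it labels both groups almost surely. Otherwise, adding a large constant to the missed $\mu_t$ would shift $\tau$ while leaving the run unchanged with a fixed positive probability, contradicting $R<\infty$. Its labeling probabilities therefore lie in $\mathcal P$ under every prior.

**Step 2: scales that are continuous in the design.** Let $g_w(x)$ be the least $s$ satisfying (A2) and (A3). If $\sigma=0$, it equals $\min_{e\in M}D(x,e)$. If $\sigma>0$,

$$g_w(x)=\min_{e\in M}\max\big\{D(x,e),\ \sigma\widetilde N_w(x,D(x,e))^{-1/2}\big\}.$$

The matching $M$ covers the smaller group, so $\widetilde N_w(x,s)\ge1$ for large $s$. Thus $g_w(x)$ is finite and continuous in $w\in\mathcal P$. The following integral is also continuous in $w$:

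$$\int_{a_1}^{a_2}q_{w,a}(x)\,da=\int_0^\Delta\min\big\{a_2-a_1,\ (a_2-N_w(x,s))_+\big\}\,ds .$$

Fix $\varepsilon>0$ and set

$$r_w=\max\Big\{\varepsilon,\ g_w,\ 4\int_{3/2}^{7/4}q_{w,a}\,da\Big\},\qquad \tilde h_w=\max\{\varepsilon,h_w\}.$$

Both functions are positive and continuous in $w$. They are 1-Lipschitz in $x$, because any unit or pair counted at $(x,s)$ is also counted at $(x',s+d_\tau(x,x'))$. Since $N_w(x,\Delta)\ge2$ and $r_w\ge\max(g_w,q_{w,3/2})$, the radius $r_w(x)$ is admissible.

**Step 3: the fixed point.** Cover the compact set $\mathcal P$ by finitely many relatively open sets $O_l\ni w^l$. Choose them so that, for $w\in O_l$, the ratios $r_w/r_{w^l}$ and $\tilde h_w/\tilde h_{w^l}$ lie in $(1/2,2)$ throughout $\mathcal X$. Let $(\psi_l)$ be a continuous partition of unity subordinate to this cover.

For each $l$, take the prior of Lemma A.2 with $\rho_1=r_{w^l}/4$ and $\rho_2=\tilde h_{w^l}/16$. Let $\bar w^l\in\mathcal P$ and $\mathcal E_l$ be the strategy's labeling probabilities and pointwise risk under that prior. The map $w\mapsto\sum_l\psi_l(w)\bar w^l$ is continuous from the compact convex set $\mathcal P$ to itself. By Brouwer's theorem, some $w\in\mathcal P$ satisfies

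$$w=\sum_l\psi_l(w)\,\bar w^l. \tag{6}$$

Put $\mathcal E=\sum_l\psi_l(w)\mathcal E_l$. Then $\int\mathcal E\,d\nu\le R$.

**Step 4: bounding the rounding cost.** Fix $x$, and write $r=r_w(x)$, $h=h_w(x)$ and $\tilde h=\tilde h_w(x)$. If $\psi_l(w)>0$, the scales of prior $l$ satisfy

$$r/8\le\rho_1(x)\le r/2,\qquad \tilde h/32\le\rho_2(x)\le\tilde h/8 .$$

The counts are nondecreasing in the radius and linear in the design. Applying Lemma A.2 to each such $l$ and averaging by (6) gives

$$\mathcal E(x)\ge\frac{c_mr^2}{64}\max\Big\{2-N_w(x,r/2),\ 2-\frac{(r/2)^2\widetilde N_w(x,r/2)}{\sigma^2}\Big\}, \tag{7}$$

$$\mathcal E(x)\ge\frac{c_m\tilde h^2}{1024}\big(2-N_w(x,\tilde h/8)\big)_+ . \tag{8}$$

Suppose $r>\varepsilon$. There are two cases.

- If $r=g_w(x)$, then (A2) or (A3) fails at $r/2$. Either way, the second entry in (7) is at least 1.
- Otherwise $r/2<r\le q_{w,7/4}(x)$, and the first entry is at least $1/4$.

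Together with (8), this shows that for every $x$,

$$r^2\le\varepsilon^2+\frac{256\,\mathcal E(x)}{c_m},\qquad h^2\big(2-N_w(x,h/8)\big)_+\le2\varepsilon^2+\frac{1024\,\mathcal E(x)}{c_m}.$$

Lemma A.1 now gives $V(B)\le C(\varepsilon^2+R/c_m)$ for a universal $C$. Letting $\varepsilon\to0$ proves the lower bound.

**The exact case.** Let $\sigma=0$ and return to the original space. Run a deterministic strategy of finite risk on the zero model. Let $S$ be the set it labels, and $S_0$ the covariates of the controls in $S$. Define

$$\tau^*=\delta_1(\cdot\,;S),\qquad \mu_0^*=-\min\{\tau^*,d_\mu(\cdot,S_0)\},\qquad \mu_1^*=\mu_0^*+\tau^* .$$

This model belongs to $\mathcal F$. All its labels on $S$ vanish, since $\tau^*(x_j)\le d_\mu(x_j,S_0)$ for treated $j\in S$. The strategy therefore returns the same output on this model and on its negative. On one of them its error is at least $\|\tau^*\|^2=\Phi(S)\ge V(B)$. Theorem 3.2 gives the reverse inequality. ∎

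### A.3 Proof of Lemma A.1

**Budget.** Distinct centers $v_1,v_2$ satisfy $d_\tau(v_1,v_2)>2\max\{r(v_1),r(v_2)\}$. Hence $r(v)<s_v$. The open balls of radius $s_v$ around the centers are disjoint. With (A1), this gives

$$b_v\ge\tfrac34,\qquad p_v\le\tfrac14,\qquad \sum_vb_v\le B/2,\qquad b_v/2\le k_v\le b_v+p_v .$$

In particular, $\eta\le\frac12+\sum_vp_v$. If there is only one center, then $k_v\le\lfloor B/2\rfloor$ and nothing is closed.

Suppose $\eta\ge1$. Then $\sum_vp_v\ge\eta/2$, so on the chosen color class the numbers $4p_v\in[0,1]$ sum to at least $\eta$. The class therefore has at least $\eta$ centers. Its $\eta$ cheapest centers cost no more than this fractional selection:

$$\sum_{v\text{ closed}}\nu_vs_v^2\le4\sum_vp_v\nu_vs_v^2. \tag{9}$$

Each closure removes at least one pair from the total quota. Hence $|S|\le2\lfloor B/2\rfloor$, whether or not $\eta\ge1$.

**Cost.** Let $v$ be open and write $\widetilde N=\widetilde N_w(v,r(v))$. By (A3) and $w_u\le1$, at least $\max(1,\widetilde N/2)$ pairs are available in step 5. Also $k_v\ge b_v/2\ge\widetilde N/4$. So at least $\max(1,\widetilde N/4)$ disjoint pairs with $D(v,e)\le r(v)$ are labeled. By (A2), $\phi_S(v)\le3r(v)$.

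Let $x$ be assigned to a center $v$, so that $d_\tau(x,v)\le2r(x)$ and $r(v)\le r(x)$.

- If $v$ is open, then $\phi_S(x)\le5r(x)$.
- If $v$ is closed, then $v'$ has the other color and is open. Since $r(v')<s_{v'}\le s_v$, we get $\phi_S(x)\le2r(x)+5s_v$.

This proves the lemma when nothing is closed. Otherwise, (9) gives

$$\Phi(S)\le25\int r^2\,d\nu+200\sum_v\nu_vp_vs_v^2. \tag{10}$$

Fix $x$ assigned to a center $v$ with $p_v>0$, and write $h=h_w(x)$. If $s_v\le4r(x)$, then $p_vs_v^2\le4r(x)^2$.

If $s_v>4r(x)$, then $d_\tau(x,v)<s_v/2$, and therefore

$$N_w(x,s_v/2)\le2b_v=2-2p_v<2 .$$

The ball of radius $4s_v$ around $x$ contains the disjoint balls of radii $r(v)$ and $r(v')$ around $v$ and $v'$. By (A1), $N_w(x,4s_v)\ge3$. These two facts give

$$s_v/2\le q_{w,2}(x)\le h\le q_{w,3}(x)\le4s_v .$$

Thus $2-N_w(x,h/8)\ge2p_v$ and $s_v\le2h$. In both cases,

$$p_vs_v^2\le4r(x)^2+2h^2\big(2-N_w(x,h/8)\big)_+ .$$

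Integrate over $x$ and substitute into (10). ∎

### A.4 Proof of Lemma A.2

**Step 1: a local random function.** Put $\kappa=3(1+m)$ and fix a positive 1-Lipschitz function $\rho$. Let $Z\subset\mathcal X$ be a maximal set whose distinct points satisfy $d_\tau(z,z')>\min\{\rho(z),\rho(z')\}/20$. With independent standard exponential variables $E_z$, define

$$G(x)=\max_{z\in Z}\Big\{\frac{\rho(z)}{20}\big(1+\min(E_z/\kappa,1)\big)-d_\tau(x,z)\Big\}.$$

By maximality of $Z$, some term is nonnegative. So the only terms that matter are those indexed by $Z_x=\{z\in Z:d_\tau(x,z)\le\rho(z)/10\}$. For such $z$,

$$\tfrac{10}{11}\rho(x)\le\rho(z)\le\tfrac{10}{9}\rho(x).$$

The function $G$ has three properties.

- (F1) $G$ is 1-Lipschitz and $0\le G\le\rho/9$.
- (F2) $G(x)$ is determined by $(E_z)_{z\in Z_x}$. These variables affect $G(x')$ only if $d_\tau(x,x')\le2\rho(x)/9$.
- (F3) For every real $a$, $\ \mathbb P\big(|G(x)-a|>\rho(x)/(200\kappa)\big)\ge2/3$.

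The first two follow from the definition and the bounds on $\rho(z)$.

For (F3), note that $Z_x$ has diameter at most $2\rho(x)/9$ and its points are more than $\rho(x)/22$ apart. Halving the diameter three times gives $|Z_x|\le8^m$. Removing the truncation in the maximum over $Z_x$ therefore changes its value with probability at most $8^me^{-\kappa}\le e^{-3}$.

Each untruncated term is a shifted exponential. Its density $f_z$ and distribution function $F_z$ satisfy $f_z\le(22\kappa/\rho(x))(1-F_z)$. The maximum of these terms has density

$$\sum_zf_z\prod_{z'\ne z}F_{z'}\le\frac{22\kappa}{\rho(x)}\sum_z(1-F_z)\prod_{z'\ne z}F_{z'}\le\frac{22\kappa}{\rho(x)},$$

because the last sum is the probability that exactly one term exceeds the argument. The event in (F3) thus fails with probability at most $0.22+e^{-3}<1/3$.

**Step 2: hiding the effect from poorly matched units.** Let $U=\{u:\ell_u>\rho(x_u)/8\}$, and let $U_1$ be the set of covariates of its treated units. For a control $i\in U$ and a treated $j\in U$, (3) gives

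$$d_\mu(x_i,x_j)\ge\min(\ell_i,\ell_j)\ge\big(\rho(x_i)-d_\mu(x_i,x_j)\big)/8 .$$

Hence $d_\mu(x_i,U_1)\ge\rho(x_i)/9$, where the distance to the empty set is infinite.

Take independent copies $G^0,G^1,G^2$ of $G$, and put $H=\min\{G^2,d_\mu(\cdot,U_1)\}$. Define a *layer* by

$$\mu_0^\rho=G^0+H-G^2,\qquad \mu_1^\rho=G^1+H,\qquad \tau^\rho=G^1-G^0+G^2 .$$

At treated units of $U$ we have $H=0$. At control units of $U$ we have $H=G^2$, by (F1). So $G^2$ affects no label in $U$.

The prior is the sum of independent layers for $\rho_1$ and $\rho_2$, divided by 6. Each $\mu_0^\rho$ is 3-Lipschitz for $d_\mu$, and each $\tau^\rho$ is 3-Lipschitz for $d_\tau$. The prior is therefore supported on $\mathcal F$.

For the rest of the proof, fix $x$ and one layer. Write $s=\rho(x)$ and $\theta=s/(1200\kappa)$, so that $c_ms^2=\theta^2/6$.

**Step 3: a group is missed.** Let $A_t$ be the event that no unit of group $t$ within distance $s$ of $x$ is labeled. Let $\omega$ collect the variables of $G^t$ indexed by $Z_x$. Condition on all other prior variables, all noise variables and the strategy's internal randomness.

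By (F2), the run does not depend on $\omega$ until such a unit has been selected. So $A_t$ does not depend on $\omega$, and on $A_t$ neither does the output. By (F3), $\mathcal E(x)\ge\frac23\theta^2\,\mathbb P(A_t)$.

A union bound gives $\mathbb P(A_0)+\mathbb P(A_1)\ge2-N_{\bar w}(x,s)$. Averaging over $t$ yields

$$\mathcal E(x)\ge\tfrac13\theta^2\big(2-N_{\bar w}(x,s)\big)_+ .$$

**Step 4: few informative labels.** Let $J=s^2\widetilde N_{\bar w}(x,s)/\sigma^2$. It remains to show that $\mathcal E(x)\ge\theta^2/3$ when $J\le2$.

Now let $\omega$ collect the variables of $G^2$ indexed by $Z_x$, and let $\chi$ collect all other prior variables. If $\omega$ affects the label of $u$, then $u\notin U$ and $d_\tau(x,x_u)\le2s/9$. Thus $\rho(x_u)\le11s/9$, and (3) gives

$$D(x,u)\le\frac{2s}{9}+\frac28\cdot\frac{11s}{9}<s .$$

By (F1), changing $\omega$ moves the mean of such a label by at most $s/6$.

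Let $\omega'$ be an independent copy of $\omega$. Let $T$ be the transcript of the run, including the internal randomness. Consider two laws of $(\omega,\omega',\chi,T)$. Under $\mathbb P$ the labels are generated from $(\omega,\chi)$, and under $\mathbb Q$ from $(\omega',\chi)$. The query rule is the same under both laws. The chain rule for relative entropy therefore gives

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le\sum_{u:\,D(x,u)\le s}\bar w_u\,\frac{(s/6)^2}{2\sigma^2}=\frac J{72}.$$

If $\sigma=0$, then $J\le2$ means that almost surely no such unit is labeled, so $\mathbb P=\mathbb Q$. In either case, Pinsker's inequality bounds the total variation distance by $1/3$.

Under $\mathbb Q$, the variable $\omega$ is independent of $(\chi,T)$. By (F3), the event $|\hat\tau(x)-\tau_{\omega,\chi}(x)|>\theta$ has $\mathbb Q$-probability at least $2/3$. Its $\mathbb P$-probability is then at least $1/3$, so $\mathcal E(x)\ge\theta^2/3$. ∎

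### A.5 Proof of Theorem 4.1

Let $S^*$ attain $V(B)$, and take $w=\mathbf 1_{S^*}$. Let $z_x$ be concentrated on a $(k,\delta)$ attaining $\phi_{S^*}(x)$. By (3), both members of each of the $k$ pairs lie within $\delta$ of $x$, and one member $u$ has $D(x,u)\le3\delta$. This solution is feasible, so the value of (4) is at most $V(B)$.

Now take an optimal solution. By monotonicity, its constraints hold for all $s\ge0$. Put $s=2\sqrt{L_x}$. By Markov's inequality, $\delta^2+2\sigma^2/k\le s^2$ with $z_x$-probability at least $3/4$, including when $L_x=0$. On this event $\delta\le s$ and $ks^2\ge2\sigma^2$. The constraints give

$$N_w(x,s)\ge\tfrac32,\qquad \widetilde N_w(x,3s)\ge\tfrac34,\qquad s^2\widetilde N_w(x,3s)\ge\tfrac32\sigma^2 .$$

Hence $r(x)=3s$ is admissible.

For every $s\ge0$, the constraints also give

$$s^2\big(2-N_w(x,s)\big)_+\le2s^2\,\mathbb P_{z_x}(\delta>s)\le2L_x .$$

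Use this at $s=h_w(x)/8$ and apply Lemma A.1:

$$\Phi(S)\le(825\cdot36+400\cdot128)\sum_x\nu(x)L_x\le10^5\,V(B).$$

The program has size polynomial in $n$ and $|\operatorname{supp}\nu|$, and the rounding takes polynomial time. The risk bound follows from Theorems 3.2 and 3.3. ∎

### A.6 Proof of Corollary 5.1

Here $m\le p'\lceil1/\beta\rceil$, so by Theorem 3.3 it suffices to estimate $V(B)$. Write the claimed rate as $\varrho^2$, and put

$$Q(s)=\frac{s^a\min(B,n^2s^b)}{1+\sigma^2/s^2}.$$

Then $Q(\varrho)\asymp1$, and $Q(\lambda s)\ge\lambda^aQ(s)$ for $\lambda\ge1$. Below, $\lambda$ is a sufficiently large constant.

**Lower bound.** Take $s=\varrho/\lambda$. By Markov's inequality, with probability at least $1-\gamma/2$ the pool has $O(n^2s^b)$ pairs of length at most $s$.

On this event, fix any $S$ with $|S|\le B$. If $\phi_S(x)\le s$, then at least $\max(1,2\sigma^2/s^2)$ labeled treated units lie within $s$ of $x$, and each belongs to such a pair. Points more than $2s$ apart use different treated units. So the set $\{\phi_S\le s\}$ is covered by $O(s^{-a}Q(s))$ balls of radius $2s$, each of mass $O(s^a)$. Its total mass is $O(Q(s))\le1/2$, which gives $V(B)\ge s^2/2$.

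**Upper bound.** For large $n$, both groups occur with probability at least $1-\gamma/4$. Label one arbitrary pair, which ensures $\phi_S^2\le6$. This suffices if $\lambda\varrho>1$.

Otherwise put $s_l=2^{-l\beta}$. Let $L$ be the largest integer with $s_L\ge\lambda\varrho$, and set $k=\lceil1+\sigma^2/s_L^2\rceil$. For $1\le l\le L$, split each of the first $p'$ coordinates into intervals of length $2^{-l}$. This gives $s_l^{-a}$ cells of diameter $s_l$.

Call a cell *good* if it contains $k$ disjoint pairs of length at most $s_l$. Label $k$ such pairs in every good cell. The total number of labels is at most $6ks_L^{-a}\le12B/Q(s_L)\le B$. On a good cell of level $l$, we have $\phi_S^2\le6s_l^2$.

Split a level-$l$ cell into dyadic cubes of the largest volume $v\le\min(s_l^b,1/n)$. Each cube has $d_\mu$-diameter at most $s_l$, and contains both groups with probability $\Omega(n^2v^2)$. The expected number of cubes containing both groups is at least a constant times

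$$s_l^a\min(n,n^2s_l^b)\ge2^{L-l}\,Q(s_L)\,k/2 .$$

For large $\lambda$, this expectation is at least $8\cdot2^{L-l}k$.

The indicators of these events are increasing functions of disjoint sets of multinomial counts. They are therefore negatively associated, and their sum $X$ obeys the Chernoff bound $\mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$ (Dubhashi and Ranjan, 1998). So the cell fails to be good with probability at most $\exp(-2^{L-l})$.

Considering the finest good cell containing each target point, we obtain

$$\mathbb E\big[\Phi(S)\,;\ \text{both groups occur}\big]\le6s_L^2+6\sum_{l=1}^Ls_{l-1}^2\exp(-2^{L-l})=O(\varrho^2).$$

Markov's inequality completes the proof. ∎

## B. Related Work

**Treatment effect estimation.** The model of an effect smoother than its baseline, and the idea of averaging only well-matched pairs, follow Gao and Han (2020). Their lower bounds also hide an effect by perturbing the baseline. They treat fully labeled grids and i.i.d. samples. Kennedy et al. (2024) and Liu and Neykov (2026) obtain pointwise and global rates for fully labeled samples with a smooth propensity score. Theorem 3.2 is a standard bias–variance argument with a locally chosen number of neighbors, as in Kpotufe (2011).

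**Active learning.** Bound (2) descends from Sener and Savarese (2018). Replacing a maximal radius by an average clustering cost is known for ordinary prediction (Axiotis et al., 2024; Equilbey, 2026). Castro et al. (2005) showed that adaptive sampling does not improve the rate of Hölder regression on a cube. The exact noiseless statement in Theorem 3.3 uses the classical zero-observation argument of Bakhvalov (1971).

**Treatment effect estimation with active learning.** Qin et al. (2021) and Wen et al. (2025a,b) give upper bounds for labeling an observational pool. Gao et al. (2026) prove nearly matching bounds for linear effects when the learner can assign treatments. We know of no earlier characterization of the adaptive minimax risk for arbitrary pools with fixed treatments.

**Proof techniques.** The clustering and nearest-center forest in Lemma A.1 adapt the k-median rounding of Charikar et al. (2002). The random function in Lemma A.2 uses exponential shifts as in Miller et al. (2013). Bounding information by expected query counts is standard in adaptive sensing (Arias-Castro et al., 2013). Our use of Brouwer's theorem resembles its use for calibration by Kakade and Foster (2004).
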